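# Optimal Deliveries for Scalar Linear Function Retrieval under the Maddah-Ali–Niesen Placement: A Classification for Pairwise Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided Scalar Linear Function Retrieval (SLFR), each user asks for a linear combination of the files. Ma and Tuninetti described the optimal schemes among those that send scalar linear multicast messages. This paper assumes neither linearity nor the multicast form. For the Maddah-Ali–Niesen placement and pairwise linearly independent demands, we characterize all zero-error deliveries that attain the optimal load exactly. We do so by determining their cells, the sets of libraries that produce the same broadcast. Every optimal cell is defined by multicast equations. An equation that is redundant for some choice of leaders must be additive, with coefficients that satisfy a cycle condition. The other equations are arbitrary quasigroup equations. For additive multicast schemes, the cycle condition is necessary and sufficient for every nonzero demand matrix, including those with vanishing minors. Finally, under a further condition on the demands, all optimal cells are affine relabelings of a single one. This condition holds with probability tending to one when the field and the cache parameter are fixed, the number of files grows, and the ratio of users to files tends to a constant larger than one.

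## I. Introduction

Maddah-Ali and Niesen (MAN) [1] showed that suitably filled caches allow one transmission to serve many users. Yu *et al.* [2] removed the transmissions that become redundant when demands repeat, and the resulting load is optimal under uncoded placement [2], [3]. Wan *et al.* [4] attained the same load when users ask for scalar linear functions of the files. Their multicast messages carry alternating signs, an idea that comes from private computation [5]. Related sign rules appear in later work [8], [9].

Ma and Tuninetti [6] asked how much of this construction is forced. They kept the form of the messages and allowed arbitrary nonzero scalar coefficients. They found that the decoding coefficients are multiples of minors of the transformed demand matrix, and that the encoding coefficients are constrained by the cycles of certain graphs. Their journal version [7] collects the constraints in one universal graph. These are the closest earlier results that we know of. They do not address whether an optimal server must send multicast messages at all, or whether it may use nonlinear maps. In general index coding, nonlinear maps can outperform linear ones [10].

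We answer both questions for the MAN placement, zero error and exactly optimal load.

1. For pairwise linearly independent demands, we characterize all optimal deliveries, cell by cell, over every finite field and for every subfile length (Theorem 1).
2. For every nonzero demand matrix, we characterize the feasible multicast schemes whose coefficients are scalars, matrices or additive automorphisms (Theorem 2).
3. Under richness conditions on the demands, we solve the constraints in closed form and show that the optimal cell is unique up to relabeling (Theorem 3).

We use several known ideas. Cells are independent sets in the confusion graph of [11]. Lemma 1 is the acyclic converse of [2], [3] in counting form. The bipartite graph and its spanning trees come from [6]. The principle that sufficiently many compatible quasigroups must come from a group is familiar from [12], [13], although we use no result of those papers. Lemma 7 is in essence the uniform case of Maurer's homotopy theorem [14]. All the lemmas are proved here.

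Section II gives the model and recalls earlier results. Section III states our results, Section IV proves them, and Section V concludes. The appendices contain examples.

Our notation is as follows.

- $[n]:=\{1,\dots,n\}$, and $\Omega_U^t$ is the family of $t$-subsets of $U$.
- $T+k:=T\cup\{k\}$ and $S-k:=S\setminus\{k\}$.
- $\mathsf{Ind}_{S,k}$ is the number of elements of $S$ that do not exceed $k$. For $k\notin T$, we put $\varepsilon_{k,T}:=(-1)^{\mathsf{Ind}_{T+k,k}}$.
- $q$ is a power of a prime $p$, and $G:=\mathbb F_q^b$ with $b\ge1$.
- $\mathrm{Aut}(G)$ is the group of additive bijections of $G$, and $\mathrm{GL}(G)$ is the subgroup of $\mathbb F_q$-linear ones. The two coincide when $q$ is prime.
- Products of maps are compositions. Nonzero scalars are viewed as elements of $\mathrm{GL}(G)$. They need not commute with $\mathrm{Aut}(G)$, but $\pm1$ always do.

## II. Problem Formulation and Known Results

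### A. Problem Formulation

There are $K$ users and $N$ files. Fix $t\in[K-1]$. Throughout, $T$ denotes a $t$-subset and $S$ a $(t+1)$-subset of $[K]$.

*Cache placement.* File $n$ is split into subfiles $F_{n,T}\in G$. We call $y_T:=(F_{1,T},\dots,F_{N,T})\in G^N$ a *block* and $y=(y_T)_T$ a *library*. The library is uniformly distributed. User $k$ stores the blocks $y_T$ with $k\in T$, which amounts to $Nt/K$ files.

*Delivery.* User $k$ has a demand $\mathbf d_k\in\mathbb F_q^N$ and must recover
$$B_{k,T}:=\mathbf d_k y_T=\sum_n d_{k,n}F_{n,T}\qquad\text{for all }T.$$
The demand matrix $\mathbb D$, with rows $\mathbf d_k$, is known to everybody and has rank $r\geq1$. A *leader set* is a set of $r$ users whose demands are linearly independent. A *delivery* is any function $X$ of the library from which each user, with its cache, recovers its demand without error.

A *cell* of $X$ is a nonempty set $X^{-1}(x)$. Call a set $\mathcal Y$ of libraries *decodable* if, for every $k$, any two members of $\mathcal Y$ that agree on the cache of user $k$ also agree on every $B_{k,T}$. A function is a delivery exactly when all its cells are decodable. Put
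$$\rho:=\binom K{t+1}-\binom{K-r}{t+1}.$$
By Lemma 1 below, every decodable set satisfies
$$|\mathcal Y|\le |G|^{N\binom Kt-\rho}.\tag{1}$$
An *optimal cell* is a decodable set that attains (1).

It follows from (1) that $H(X)\ge\rho b$ in $q$-ary units, with equality exactly when every cell of $X$ is optimal. In that case we call $X$ *optimal*. In particular, every delivery that sends $\rho b$ symbols is optimal. Up to the names of the transmitted values, **the optimal deliveries are therefore the partitions of the set of libraries into optimal cells.**

### B. Known Results

The schemes of [4], [6] form the messages
$$W_S=\sum_{k\in S}\alpha_{k,S-k}\,B_{k,S-k}\tag{2}$$
with nonzero scalars $\alpha_{k,T}$. The server chooses a leader set $L$ and sends the $\rho$ messages with $S\cap L\ne\emptyset$. The coefficients are *feasible* if these messages determine all the others. The load is then $\rho/\binom Kt$. A feasible choice with values $\pm1$ is given in [4].

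The main result of [6] concerns the reconstruction of each unsent message $W_A$ from the messages indexed by subsets of $A\cup L$. It expresses feasibility by cycle constraints on the inclusion graph between the $t$-subsets and the $(t+1)$-subsets of $A\cup L$. The derivation divides by minors of the transformed demand matrix. For a fixed demand with vanishing minors, the constraints are sufficient but can fail to be necessary (Appendix A).

## III. Main Result

*Multicast families.* A *multicast family* consists of functions
$$W_S=f_S\big((B_{k,S-k})_{k\in S}\big),\qquad S\in\Omega_{[K]}^{t+1},$$
where each $f_S:G^S\to G$ is a quasigroup, that is, a bijection in each argument when the others are fixed. Its *level set* through a library $y^0$ is
$$\{y:\ W_S(y)=W_S(y^0)\text{ for all }S\}.$$
Level sets are decodable, because user $k\in S$ knows every argument of $f_S$ other than $B_{k,S-k}$. We call $W_S$ *additive* if it has the form (2) with coefficients in $\mathrm{Aut}(G)$.

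A set $S$ is *removable* if it is disjoint from some leader set. Removable sets exist exactly when $K\ge r+t+1$.

*Graphs.* Let $\mathbb D'$ be the $K\times r$ matrix that expresses the demands in a fixed basis of their span. A *subsystem* is a set $U$ of $r+t+1$ users that contains a leader set. For $S\subseteq U$, put
$$\delta^U_S:=(-1)^{\sum_{j\in S}\mathsf{Ind}_{U,j}}\det\mathbb D'[U\setminus S],$$
where $\mathbb D'[U\setminus S]$ consists of the indicated rows in increasing order.

The bipartite graph $\Gamma_U$ has a *message vertex* for each $S\subseteq U$ with $\delta_S^U\neq0$, and a *block vertex* for each $t$-subset of such an $S$. Its edges are the inclusions. Every message vertex is removable. Coefficients are *balanced on $U$* if there are $\beta_S,c_T\in\mathrm{Aut}(G)$, which may depend on $U$, such that
$$\beta_S\,\alpha_{k,T}=\varepsilon_{k,T}\,c_T\,\delta^U_S\qquad\text{for every edge }(T,\,S=T+k)\text{ of }\Gamma_U.\tag{3}$$
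As in [6], the coefficients on a spanning tree are free, and (3) determines those on the other edges.

**Theorem 1 (All optimal deliveries).** *Suppose that the rows of $\mathbb D$ are pairwise linearly independent, and fix a leader set $L$. A set of libraries is an optimal cell if and only if it is a level set of a multicast family such that*

*(i) $W_S$ is additive for every removable $S$, and*

*(ii) the coefficients are balanced on $A\cup L$ for every $A\in\Omega^{t+1}_{[K]\setminus L}$.*

*Hence a function of the library, linear or not, is an optimal delivery if and only if each of its cells has this form.*

**Theorem 2 (Arbitrary demands).** *Let $\mathbb D\neq0$, let $L$ be a leader set, and let all $\alpha_{k,T}$ lie in $\mathrm{Aut}(G)$. The following are equivalent.*

*(a) The coefficients are feasible.*

*(b) They are balanced on $A\cup L$ for every $A\in\Omega^{t+1}_{[K]\setminus L}$.*

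*(c) They are balanced on every subsystem.*

*In particular, feasibility does not depend on $L$. When it holds, the only way to reconstruct $W_A$ from the sent messages is*
$$W_A=-\beta_A^{-1}\sum_{S\ne A}\beta_SW_S,\tag{4}$$
*where $S$ ranges over the message vertices of $\Gamma_{A\cup L}$.*

*Rich demands.* A *triangle* $(R;i,j,k)$ consists of a set $R$ of $t-1$ users and an ordered triple of distinct users outside $R$. A *witness* for it is a set $J$ of $r-1$ further users such that $J+i$, $J+j$ and $J+k$ are leader sets. Take a nonzero linear form on the span of the demands that vanishes on the demands of $J$. Its values at $\mathbf d_i,\mathbf d_j,\mathbf d_k$ are nonzero, and their ratio $(\mu_i:\mu_j:\mu_k)$ is the *type* of the witness.

We call $\mathbb D$ *rich* if $K\ge t+2$ and every triangle has a witness. We call it *strongly rich* if, in addition, every triangle has witnesses of types $(\mu_i:\mu_j:\mu_k)$ and $(\theta\mu_i:\mu_j:\mu_k)$, for some $\mu$ and some $\theta$ with $\mathbb F_p(\theta)=\mathbb F_q$. For prime $q$ the two notions agree, since $\theta=1$ is allowed. If every $r$ rows are independent and $K\geq r+t+1$, then $\mathbb D$ is rich.

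Define the *standard cell*
$$\mathcal Y_0:=\Big\{y:\ \sum_{k\in S}\varepsilon_{k,S-k}B_{k,S-k}=0\text{ for all }S\Big\}.$$

**Theorem 3 (Closed form and uniqueness).**

*(a) Let $\mathbb D$ be rich. Coefficients in $\mathrm{GL}(G)$ are feasible if and only if*
$$\alpha_{k,T}=\varepsilon_{k,T}\,u_{T+k}\,v_T\tag{5}$$
*for some $u_S,v_T\in\mathrm{GL}(G)$. There are $|\mathrm{GL}(G)|^{\binom K{t+1}+\binom Kt-1}$ such choices. Whenever $r\le N$ and $K\ge r+t+1$, (5) also describes the coefficients in $\mathrm{GL}(G)$ that are feasible for all demand matrices with a given leader set $L$ of size $r$.*

*(b) Let $\mathbb D$ be strongly rich, with pairwise linearly independent rows. Then the optimal cells are exactly the images of $\mathcal Y_0$ under the maps*
$$F_{n,T}\longmapsto g_TF_{n,T}+a_{n,T},\qquad g_T\in\mathrm{GL}(G),\ a_{n,T}\in G.$$
*Their number is $|G|^{\rho}\,|\mathrm{GL}(G)|^{\binom Kt-1}$.*

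*(c) The fraction of matrices in $\mathbb F_q^{K\times N}$ that fail the hypothesis of (b) is at most*
$$K^3\binom K{t-1}\Big(q^{N+t+2-K}+2(1-q^{-3})^N\Big)+K^2q^{1-N}.$$
*This tends to zero exponentially in $N$ if $q$ and $t$ are fixed and $K/N$ tends to a constant larger than one.*

**Remark 1.** Let $q$ be prime and $r\ge2$, and suppose that every $r$ demands are independent. For $K\le r+t$, every choice of quasigroups gives an optimal delivery. For $K\ge r+t+1$, there is one optimal cell up to affine relabeling. Thus a single redundant message forces the alternating signs, up to relabeling, even among nonlinear deliveries.

**Remark 2.** The schemes of [6] are the scalar case of Theorem 2. For scalar coefficients, (5) is an explicit form of the spanning-tree descriptions in [6], [7]. With $L=[r]$, the signs of [4] correspond to
$$u_S=(-1)^{\binom{|S\cap L|}2},\qquad v_T=(-1)^{\binom{|T\cap L|+1}2}.$$
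The main new statements are Theorem 1 and Theorem 3(b), which assume nothing about the form of the encoder.

**Remark 3.** Different cells of one delivery may require different families. For example, with $b=2$ the server can first deliver the first symbol of every demanded subfile, and then let that broadcast select the $v_T$ used for the second symbol. This is why the theorems are stated cell by cell.

## IV. Proof of Main Result

Section IV-A shows that optimal cells have the multicast form and reduces the problem to subsystems. Section IV-B treats one subsystem and proves Theorems 1 and 2. Section IV-C combines the subsystems and proves Theorem 3.

### A. From arbitrary deliveries to multicast equations

Order a leader set as $L=(\ell_1,\dots,\ell_r)$. Put $\mathbf e_i:=\mathbf d_{\ell_i}$ for $i\le r$, and extend these vectors to a basis $\mathbf e_1,\dots,\mathbf e_N$ of $\mathbb F_q^N$. The values $\mathbf e_iy_T\in G$ are coordinates on the set of libraries.

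Call the coordinate $(i,T)$ *bound* if $i\le r$ and $T\cap\{\ell_1,\dots,\ell_i\}=\emptyset$, and *free* otherwise. The map $(i,T)\mapsto T+\ell_i$ is a bijection from the bound coordinates to the sets $S$ that meet $L$. Hence there are $\rho$ bound coordinates.

**Lemma 1.** *(a) A member of a decodable set is determined by its free coordinates. Hence (1) holds, and in an optimal cell every value of the free coordinates occurs exactly once.*

*(b) Take any multicast family and any values $w_S\in G$. Every value of the free coordinates occurs exactly once in*
$$\mathcal Y_L:=\{y:\ W_S(y)=w_S\text{ whenever }S\cap L\neq\emptyset\}.$$
*If $U\supseteq L$, the blocks with $T\subseteq U$ are determined by their own free coordinates and by those of these equations that have $S\subseteq U$.*

*Proof.* In a block with $\ell_i\in T$, every bound coordinate has index less than $i$. So the free coordinates and the bound coordinates of index less than $i$ determine the cache of user $\ell_i$.

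In (a), this cache determines all $\mathbf e_iy_T$, and induction on $i$ finishes the proof. In (b), the equation for $S=T+\ell_i$ has a unique solution for the bound coordinate $(i,T)$ in terms of the blocks $y_{S-j}$, $j\in T$, all of which lie in that cache. The same induction applies. It stays inside $U$ when $T\subseteq U$. ∎

**Lemma 2.** *Let the demands be pairwise linearly independent. Then every optimal cell $\mathcal Y$ is a level set of a multicast family. For each $S$, the vector $z_S:=(B_{k,S-k})_{k\in S}$ takes exactly $|G|^t$ values on $\mathcal Y$.*

*Proof.* Fix $S$ and $k\in S$, and put $T=S-k$. Let $Z_k:=(y_{T'})_{T'\ni k}$ be the cache of user $k$. By Lemma 1(a) with $\ell_1=k$, every value of $Z_k$ occurs in $\mathcal Y$. So there is a unique function $h$, defined on all cache values, such that $B_{k,T}=h(Z_k)$ on $\mathcal Y$.

Let $T'\ni k$ and $j\in T\setminus T'$. We claim that $h$ does not change when we add to $y_{T'}$ any $\eta\in G^N$ with $\mathbf d_j\eta=0$.

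Use an ordered leader set that begins with $(j,k)$. Take $y\in\mathcal Y$, and let $\tilde y$ be the library obtained by adding $\eta$ to $y_{T'}$. Let $y'$ be the member of $\mathcal Y$ with the same free coordinates as $\tilde y$. Blocks cached by $j$ have only free coordinates, so $y'$ and $y$ agree on the cache of $j$. Decodability then gives
$$\mathbf d_jy'_{T''}=\mathbf d_jy_{T''}=\mathbf d_j\tilde y_{T''}\qquad\text{for all }T''.$$
In a block cached by $k$, this is the only coordinate that can be bound. Hence $Z_k(y')=Z_k(\tilde y)$. Also $y'_T=y_T$, because $j\in T$. Therefore
$$h(Z_k(\tilde y))=B_{k,T}(y')=B_{k,T}(y)=h(Z_k(y)),$$
which proves the claim.

If $T\setminus T'$ contains two users $j,j'$, then the kernels of $\mathbf d_j$ and $\mathbf d_{j'}$ sum to $G^N$, so $h$ does not depend on $y_{T'}$. Otherwise $T'=S-j$ for some $j\in T$, and $h$ depends on $y_{T'}$ only through $B_{j,S-j}$.

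Thus, on $\mathcal Y$, entry $k$ of $z_S$ is a function $h_k$ of the other $t$ entries, and those entries take all values in $G^t$. This holds for every $k\in S$, so no two values of $z_S$ on $\mathcal Y$ differ in exactly one entry. Hence $h_k$ is injective, and so bijective, in each argument.

Choose one $k\in S$ and put $f_S(z):=z_k-h_k((z_j)_{j\ne k})$. This is a quasigroup. The level set on which all these functions vanish is decodable and contains $\mathcal Y$. By (1), it equals $\mathcal Y$. ∎

For Lemmas 3–6, fix a multicast family and a library $y^0$. Put $w_S:=W_S(y^0)$, and let $\mathcal Y$ be the level set through $y^0$. "Equation $S$" means $W_S=w_S$. A message vertex $A$ of $\Gamma_U$ is *implied in $U$* if every library that satisfies the equations $S\subseteq U$, $S\neq A$, also satisfies equation $A$.

**Lemma 3.** *For any $\mathbb D\ne0$ and any leader set $L$, the following are equivalent.*

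1. *$\mathcal Y$ is an optimal cell.*
2. *Every $A\in\Omega^{t+1}_{[K]\setminus L}$ is implied in $A\cup L$.*
3. *For every subsystem $U$, every message vertex of $\Gamma_U$ is implied in $U$.*

*Proof.* We have $\mathcal Y\subseteq\mathcal Y_{L'}$ for each leader set $L'$. By Lemma 1(b), equality holds exactly when $\mathcal Y$ is optimal. This gives $2\Rightarrow1$, and $3\Rightarrow2$ is immediate.

Assume 1, and let $A$ be a message vertex of $\Gamma_U$. Then $L':=U\setminus A$ is a leader set. Let $y$ satisfy the equations $S\subseteq U$, $S\ne A$. Let $y'\in\mathcal Y_{L'}=\mathcal Y$ have the same free coordinates as $y$. By Lemma 1(b), $y'_T=y_T$ for all $T\subseteq U$. Since $y'$ satisfies equation $A$, so does $y$. ∎

### B. One subsystem of $r+t+1$ users

Fix a subsystem $U$ and write $\delta_S$ for $\delta_S^U$. The message vertices are the complements of the leader sets in $U$. Any two leader sets in $U$ are joined by a sequence of single exchanges, so $\Gamma_U$ is connected.

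Let $T$ be a block vertex. The $r+1$ demands indexed by $U\setminus T$ have rank $r$, so they satisfy exactly one linear relation up to a scalar. This relation is
$$\sum_{k\in U\setminus T}\varepsilon_{k,T}\,\delta_{T+k}\,\mathbf d_k=0.\tag{6}$$
Indeed, Laplace expansion gives the relation with coefficients $(-1)^{\mathsf{Ind}_{U\setminus T,k}}\det\mathbb D'[U\setminus(T+k)]$. These agree with the coefficients in (6) up to a sign that does not depend on $k$, because $\mathsf{Ind}_{U\setminus T,k}+\mathsf{Ind}_{T+k,k}=\mathsf{Ind}_{U,k}+1$.

*Flows.* A library assigns to each edge $(T,\,S=T+k)$ of $\Gamma_U$ the value
$$x_{T,S}:=\varepsilon_{k,T}\,\delta_S\,B_{k,T}.\tag{7}$$
For an arbitrary assignment $x$ of elements of $G$ to the edges, we impose one constraint at each vertex:

- at a block vertex $T$, the constraint is $\sum_Sx_{T,S}=0$;
- at a message vertex $S$, it is equation $S$ rewritten through (7).

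At any vertex, the values on all incident edges but one determine a unique value on the last edge that satisfies the constraint. A *flow* is an assignment that satisfies all the constraints. By (6), the library $y^0$ gives a flow.

**Lemma 4.** *If $A$ is implied in $U$, then every assignment that satisfies the constraints at all vertices other than $A$ is a flow.*

*Proof.* Let $x$ be such an assignment. Since (6) is the only relation at a block vertex $T$, we can choose $y_T$ so that (7) holds on all edges at $T$. Choose the other blocks arbitrarily. The equations of all message vertices other than $A$ now hold.

Let $S\subseteq U$ have $\delta_S=0$. Some $k\in S$ has $\mathbf d_k$ outside the span of the demands of $U\setminus S$. By altering $y_{S-k}$, we can therefore give $B_{k,S-k}$ any value while fixing $B_{j,S-k}$ for all $j\in U\setminus S$. This enforces equation $S$ and changes no argument of any other equation inside $U$.

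Do this for every such $S$. The resulting library still gives $x$, and it satisfies all equations $S\subseteq U$, $S\ne A$. So it satisfies equation $A$. ∎

The next lemma is the step that excludes nonlinear equations.

**Lemma 5.** *Let the demands be pairwise linearly independent, and let $A$ be implied in $U$. Then $\{z\in G^A:f_A(z)=w_A\}$ is the solution set of an equation $\sum_{k\in A}\alpha_{k,A-k}z_k=w$, with $w\in G$ and all $\alpha_{k,A-k}\in\mathrm{Aut}(G)$.*

*Proof.* Put $L':=U\setminus A$ and fix $i\in A$. For $j\in A-i$, a *$j$-detour* is a path in $\Gamma_U$ from $A-i$ to $A-j$ that avoids $A$.

*Step 1: for any $j,j'\in A-i$, equal or not, there are a $j$-detour and a $j'$-detour with no common message vertex.*

For $a\in A$, write $\mathbf d_a=\sum_{\ell\in L'}\lambda_{a,\ell}\mathbf d_\ell$ and put $P_a:=\{\ell:\lambda_{a,\ell}\ne0\}$. Pairwise independence gives $|P_a|\ge2$.

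Take $\ell\in P_i$ and $m\in P_j$, subject to the rule that $m=\ell$ whenever $\ell\in P_j$. With $R=A-i-j$, consider the sequence of $t$-sets
$$A-i=R+j,\qquad R+\ell,\qquad R+m,\qquad R+i=A-j,$$
where the repeated set is dropped if $m=\ell$. The unions of consecutive sets are
$$A-i+\ell,\qquad R+\ell+m\ \ (\text{only if }m\ne\ell),\qquad A-j+m.$$
The first and last are message vertices, because $\lambda_{i,\ell}\neq0$ and $\lambda_{j,m}\ne0$. If $m\ne\ell$, then $\lambda_{j,\ell}=0$, so $\lambda_{i,\ell}\lambda_{j,m}-\lambda_{i,m}\lambda_{j,\ell}\ne0$, and the middle set is a message vertex too. We have built a $j$-detour.

Choose distinct $\ell,\ell'\in P_i$, and build detours from $(j,\ell,m)$ and $(j',\ell',m')$.

- Suppose $j\ne j'$. The only message vertex of the first detour that contains $j$ is $A-i+\ell$. Every message vertex of the second contains $j$, and none equals $A-i+\ell$.
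- Suppose $j=j'$. Since $|P_j|\ge2$, the rule allows $m\ne m'$. Then only the two middle vertices could coincide. Both exist only if $\ell,\ell'\notin P_j$, and in that case $\ell\notin\{\ell',m'\}$, so they differ.

*Step 2: pushing along a path.*

Let $x$ be a flow, $\pi=(T_0,S_1,T_1,\dots,S_n,T_n)$ a path, and $g_0\in G$. For $s=1,\dots,n$, add $g_{s-1}$ on the edge $(T_{s-1},S_s)$, and subtract on the edge $(T_s,S_s)$ the unique $g_s$ that restores the constraint at $S_s$. Put $\Phi^x_\pi(g_0):=g_n$.

The map $\Phi_\pi^x$ is a bijection of $G$ that fixes $0$. It depends only on the values of $x$ on the edges at $S_1,\dots,S_n$. After the push, the sum at $T_0$ is $g_0$, the sum at $T_n$ is $-g_n$, and all other constraints hold.

Let $\psi_j^x$ denote this map for the path $(A-i,\,A,\,A-j)$.

*Step 3: $\psi_j^x$ is additive.*

Push $g$ along a $j$-detour $\pi$. Then *close the push* by subtracting $g$ on the edge $(A-i,A)$ and adding $\Phi^x_\pi(g)$ on the edge $(A-j,A)$. All constraints away from $A$ hold, so by Lemma 4 the result is a flow. The constraint at $A$ gives
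$$\psi_j^x(-g)=-\Phi^x_\pi(g).\tag{8}$$

Now take two $j$-detours $\pi,\pi'$ with no common message vertex. Push $g$ along $\pi$ and $g'$ along $\pi'$, and close both pushes. The detours share no edge, and the constraints at block vertices are additive. So again all constraints away from $A$ hold. Lemma 4 and (8) give
$$\psi_j^x(-g-g')=-\Phi_\pi^x(g)-\Phi^x_{\pi'}(g')=\psi^x_j(-g)+\psi_j^x(-g').$$
Hence $\psi_j^x\in\mathrm{Aut}(G)$. By (8), $\psi^x_j=\Phi^x_\pi$ for every $j$-detour $\pi$.

*Step 4: the same maps $\psi_j$ apply at every solution of the constraint at $A$.*

Write $\xi_a:=x_{A-a,A}$ for $a\in A$. The solutions of the constraint at $A$ are parametrized by $(\xi_a)_{a\ne i}\in G^t$, and $\psi_j^x$ depends on $x$ only through these parameters.

Given $j$ and $j'$, take a $j$-detour $\pi$ and a $j'$-detour $\pi'$ as in Step 1. Push along $\pi'$ and close the push. In the resulting flow $x'$, the parameter $\xi_{j'}$ can be given any value, and the other parameters are unchanged. The values at the message vertices of $\pi$ are also unchanged. Therefore
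$$\psi_j^{x'}=\Phi_\pi^{x'}=\Phi_\pi^x=\psi_j^x.$$
Starting from any flow, such moves reach every value of the parameters. So $\psi_j:=\psi_j^x$ is the same at all solutions.

Consequently, adding $g$ to $\xi_i$ and subtracting $\psi_j(g)$ from $\xi_j$ always takes solutions to solutions. These moves connect all the solutions, and they preserve
$$\xi_i+\sum_{j\in A-i}\psi_j^{-1}(\xi_j).$$
So the solution set lies in one fiber of this expression. Both sets have $|G|^t$ elements, so they are equal. Undoing the scaling (7) proves the lemma. ∎

**Lemma 6.** *Let $\mathbb D\ne0$ be arbitrary. Suppose that $W_S$ is additive for every message vertex $S$ of $\Gamma_U$, and let $A$ be one of these vertices. Then $A$ is implied in $U$ if and only if the coefficients are balanced on $U$. In that case $\sum_S\beta_SW_S=0$ for every library, the sum being over the message vertices.*

*Proof.* If (3) holds, then by (6)
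$$\sum_S\beta_SW_S=\sum_Tc_T\Big(\sum_{k\in U\setminus T}\varepsilon_{k,T}\,\delta_{T+k}B_{k,T}\Big)=0.$$
Thus the other messages determine $W_A$, and $A$ is implied.

Conversely, let $A$ be implied. Put $\gamma_{T,S}:=\varepsilon_{k,T}\,\alpha_{k,T}\,\delta_S^{-1}$, so that the constraint at $S$ reads $\sum_T\gamma_{T,S}x_{T,S}=w_S$. Take a spanning tree of $\Gamma_U$ rooted at $A$. Starting from $\beta_A=\mathrm{id}$, choose $\beta_S,c_T\in\mathrm{Aut}(G)$ so that $\beta_S\gamma_{T,S}=c_T$ on all tree edges.

Assign arbitrary values to the edges outside the tree. Working from the leaves to the root, choose the values on the tree edges so that every constraint away from $A$ holds. By Lemma 4 this is a flow. Hence
$$\sum_S\beta_Sw_S=\sum_{\text{all edges}}(\beta_S\gamma_{T,S}-c_T)\,x_{T,S}=\sum_{\text{non-tree edges}}(\beta_S\gamma_{T,S}-c_T)\,x_{T,S}.$$
The left side is constant and the values on the right are arbitrary. So $\beta_S\gamma_{T,S}=c_T$ on every edge, which is (3). ∎

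**Proof of Theorem 1.** A level set of a family that satisfies (i) and (ii) is optimal by Lemmas 6 and 3.

Conversely, let $\mathcal Y$ be an optimal cell. By Lemma 2, it is a level set of a multicast family. Each removable set is a message vertex of some subsystem, and it is implied there by Lemma 3. By Lemma 5, we can replace its function by an additive one without changing $\mathcal Y$. This gives (i). Lemmas 3 and 6, applied to the new family, give (ii). ∎

**Proof of Theorem 2.** Clearly (c) implies (b). By Lemma 6, (b) implies (a) and (4). If (a) holds, the level set through the zero library equals $\mathcal Y_L$ and is therefore optimal. Lemmas 3 and 6 then give (c). Finally, the sent messages jointly take all values by Lemma 1(b), so the reconstruction map is unique. ∎

### C. Combining the subsystems

Let all coefficients lie in $\mathrm{Aut}(G)$, and put $\bar\alpha_{k,T}:=\varepsilon_{k,T}\alpha_{k,T}$. Two distinct $t$-sets $T,T'$ are *neighbors* if $T+k=T'+k'$ for some $k\notin T$ and $k'\notin T'$. In that case define
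$$\tau(T,T'):=\bar\alpha_{k,T}^{-1}\,\bar\alpha_{k',T'}.$$
For a triangle $(R;i,j,k)$, write $\tau_{jk}:=\tau(R+j,R+k)$, and similarly for the other pairs.

**Lemma 7.** *Suppose that every $\tau(T,T')$ lies in $\mathrm{GL}(G)$, and that $\tau_{jk}\tau_{ki}\tau_{ij}=\mathrm{id}$ for every triangle. Then (5) holds with $v_T\in\mathrm{GL}(G)$ and $u_S\in\mathrm{Aut}(G)$.*

*Proof.* For three distinct $t$-sets, the identity
$$\tau(T',T'')\,\tau(T'',T)=\tau(T',T)\tag{9}$$
holds by definition if they lie in one $(t+1)$-set. It holds by hypothesis if they share $t-1$ elements.

We construct $v_T$ so that $\tau(T',T)=v_{T'}^{-1}v_T$ for all neighbors. Treat the sets in increasing order of the sum of their elements, beginning with $v_{[t]}=\mathrm{id}$.

Let $T\ne[t]$. Its earlier neighbors are the sets $T-m+n$ with $m\in T$, $n\notin T$ and $n<m$. Put $m^*=\max T$ and $n^*=\min([K]\setminus T)$, so that $n^*<m^*$. For any earlier neighbor $T-m+n$, the sets
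$$T-m+n,\qquad T-m^*+n,\qquad T-m^*+n^*$$
are all earlier neighbors of $T$. Two consecutive ones are either equal or, together with $T$, satisfy (9). By the induction hypothesis, $v_{T'}\tau(T',T)$ is therefore the same for all earlier neighbors $T'$. Define $v_T$ to be this common value.

The relations $\tau(T',T)=v_{T'}^{-1}v_T$ say that $u_S:=\bar\alpha_{k,S-k}\,v_{S-k}^{-1}$ does not depend on $k\in S$. This is (5). ∎

**Proof of Theorem 3.** Suppose that the coefficients are feasible and that the triangle $(R;i,j,k)$ has a witness $J$ of type $(\mu_i:\mu_j:\mu_k)$. By Theorem 2, the coefficients are balanced on $U=R\cup\{i,j,k\}\cup J$. For a message vertex $S=T\cup T'$, (3) gives
$$\delta_S\,\tau(T,T')\,\delta_S^{-1}=c_T^{-1}c_{T'}.$$
Up to signs and a common nonzero factor, $\delta_{R+j+k}$, $\delta_{R+k+i}$ and $\delta_{R+i+j}$ equal $\mu_i$, $\mu_j$ and $\mu_k$. Multiply the three identities for these sets. The signs cancel, and the common factor only conjugates the product. We obtain
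$$(\mu_i\tau_{jk}\mu_i^{-1})(\mu_j\tau_{ki}\mu_j^{-1})(\mu_k\tau_{ij}\mu_k^{-1})=\mathrm{id}.\tag{10}$$

*Part (a).* Coefficients of the form (5) satisfy (3) with $\beta_S=\delta_S^Uu_S^{-1}$ and $c_T=v_T$. So they are feasible for every demand matrix.

Conversely, let $\mathbb D$ be rich, and take feasible coefficients in $\mathrm{GL}(G)$. The scalars in (10) cancel, and Lemma 7 gives (5). The maps $u_S$ are then $\mathbb F_q$-linear as well.

Two pairs $(u,v)$ and $(u',v')$ give the same coefficients exactly when $u_S'^{-1}u_S=v'_Tv_T^{-1}$ for all $T\subset S$. The inclusion graph is connected, so this means that all these maps equal one element of $\mathrm{GL}(G)$. The count follows.

For the last assertion of (a), it suffices to find, for each triangle, one demand matrix with leader set $L$ in which that triangle has a witness. Pick any set $J$ of $r-1$ users outside the triangle. Pick an $r$-dimensional space $V\subseteq\mathbb F_q^N$ and a hyperplane $H$ of $V$. Give the users in $J$ a basis of $H$. Since $V\setminus H$ spans $V$, we can extend the demands of $L\cap J$ to a basis of $V$ by vectors of $V\setminus H$. Give these vectors to $L\setminus J$, and give each remaining user any vector of $V\setminus H$. Then $L$ is a leader set and $J$ is a witness.

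*Part (b).* Every $S$ can be written as $R+j+k$ for some triangle, and it is then disjoint from the leader set $J+i$. So every $S$ is removable. By Theorems 1 and 2, an optimal cell is a level set of an additive family with feasible coefficients.

Compare (10) for the two witnesses provided by strong richness. The last two factors are the same in both identities, so
$$\theta\mu_i\tau_{jk}\mu_i^{-1}\theta^{-1}=\mu_i\tau_{jk}\mu_i^{-1}.$$
Hence $\tau_{jk}$ commutes with $\theta$. It is additive and $\mathbb F_p(\theta)=\mathbb F_q$, so it is $\mathbb F_q$-linear. Every pair of neighbors occurs in a triangle, so all the maps $\tau(T,T')$ lie in $\mathrm{GL}(G)$. The scalars in (10) now cancel, and Lemma 7 applies.

The maps $u_S$ do not affect level sets. So the cell is a coset of
$$\mathcal Y_v:=\Big\{y:\ \sum_{k\in S}\varepsilon_{k,S-k}\,v_{S-k}B_{k,S-k}=0\text{ for all }S\Big\}$$
for some $v_T\in\mathrm{GL}(G)$. This subspace is the image of $\mathcal Y_0$ under $F_{n,T}\mapsto v_T^{-1}F_{n,T}$. Conversely, by part (a), each $\mathcal Y_v$ has $|G|^\rho$ cosets and all of them are optimal cells.

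It remains to count the subspaces $\mathcal Y_v$. By Lemma 2, the values of $z_S$ on $\mathcal Y_v$ fill the whole solution set of equation $S$. The solutions supported on two entries determine $v_T^{-1}v_{T'}$ for $T,T'\subset S$. Hence $\mathcal Y_v=\mathcal Y_{v'}$ if and only if $v'_Tv_T^{-1}$ does not depend on $T$. There are therefore $|\mathrm{GL}(G)|^{\binom Kt-1}$ such subspaces.

*Part (c).* The bound is trivial if $K<t+2$. Otherwise, draw $\mathbb D$ uniformly and fix $\theta\neq0$ with $\mathbb F_p(\theta)=\mathbb F_q$. Two given rows are dependent with probability at most $2q^{1-N}$. A union bound over the pairs gives the last term.

Fix a triangle. The other $K-t-2$ rows fail to span $\mathbb F_q^N$ with probability at most $q^{N-(K-t-2)}$. Condition on these rows, suppose that they span, and select a basis among them. The coordinates of $\mathbf d_i,\mathbf d_j,\mathbf d_k$ in this basis form $N$ independent uniform triples.

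If the $n$th triple has no zero entry, then deleting the $n$th basis vector leaves a witness whose type is that triple. The probability that at least one of $(1,1,1)$ and $(\theta,1,1)$ does not occur is at most $2(1-q^{-3})^N$. A union bound over the at most $K^3\binom K{t-1}$ triangles completes the proof. ∎

## V. Conclusion

For the MAN placement and pairwise independent demands, zero error and exactly optimal load force the multicast form on every cell of a delivery. They also force additivity of every equation that some leader set makes redundant. If the demands are moreover strongly rich, each cell is an affine relabeling of the alternating-sign cell. We have not classified general deliveries when some demands are proportional, nor deliveries that attain the optimal load only asymptotically.

## Appendix A. Examples: $r=2$, $t=1$

*The effect of one more user.* Let $q$ be an odd prime. With three users demanding $F_1$, $F_2$ and $F_1+F_2$, no set is removable. An optimal cell is given by three arbitrary bijections, one relating $B_{j,\{k\}}$ to $B_{k,\{j\}}$ for each pair of users. There are $(|G|!)^3$ optimal cells.

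Now add a fourth user who demands $F_1-F_2$. By Theorem 3(b), there are exactly $|G|^5|\mathrm{GL}(G)|^3$ optimal cells, and all of them are affine.

*Vanishing minors.* Let four users demand $F_1,F_2,F_1,F_2$, with $L=\{1,2\}$ and scalar coefficients. The graph $\Gamma_{[4]}$ is a single cycle of length eight, with message vertices $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$. By Theorem 2, feasibility is the single condition
$$\frac{\alpha_{3,\{4\}}\,\alpha_{4,\{1\}}}{\alpha_{1,\{4\}}\,\alpha_{2,\{1\}}}=\frac{\alpha_{4,\{3\}}\,\alpha_{3,\{2\}}}{\alpha_{2,\{3\}}\,\alpha_{1,\{2\}}},$$
in place of the three conditions in [6, Eq. (37)]. Taking all coefficients equal to one is feasible, since then $W_{\{3,4\}}=W_{\{1,4\}}+W_{\{2,3\}}-W_{\{1,2\}}$. In odd characteristic this choice violates [6, Eq. (37a)].

*Richness alone does not suffice in Theorem 3(b).* Let $q$ be a non-prime prime power, let $b=1$, and take four pairwise independent demands of rank two. This matrix is rich. The coefficients $\alpha_{k,T}=\varepsilon_{k,T}\,c_T\,\delta^{[4]}_{T+k}$ are balanced for any $c_T\in\mathrm{Aut}(G)$. Let $c_{\{1\}}$ be the map $z\mapsto z^p$, and let the other $c_T$ be the identity. The resulting cells are optimal, but they are not affine over $\mathbb F_q$.

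## Appendix B. Example: $K=4$, $r=1$, $t=2$

Pairwise independence cannot be omitted from Theorem 1. Let $N=b=1$ and $q\ge7$, and let all four users demand the file. There are six blocks, each user stores three, and $\rho=3$.

A $[6,3]$ Reed–Solomon code is an optimal cell, because any three of its symbols determine the codeword. Any three of its symbols also take all $q^3$ values. In a level set of a multicast family, the three blocks indexed by the subsets of a fixed $S$ take at most $q^2$ values. So this optimal cell is not such a level set.
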